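# The Price of an Unknown Noise Level in Best Arm Identification with Sampling Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harding and Kandasamy judge a best arm identification policy by its terminal penalty plus a cost $c$ per sample. This removes the budget and the confidence level from the problem, but their policy must still be told the sub-Gaussian parameter $\sigma$. We ask what this information is worth. With a fixed budget it is not needed, and with a fixed confidence some bound on the tails is indispensable. With sampling costs, we show that its value is finite and polynomial. Without $\sigma$, the best achievable ratio to the known-$\sigma$ bounds is of order $(Kc)^{-1/3}$ for the probability of misidentification and $((Kc)^{-1}\log(1/Kc))^{1/5}$ for the simple regret. We determine both leading constants, uniformly for up to $1/(c\,\mathrm{polylog}(1/c))$ arms, together with the exact trade-off between multiplicative and additive losses. The optimal policy for misidentification gives the arm ranked $j+1$ a minimum number of pulls roughly proportional to $j^{-1/2}$.

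## 1 Introduction

In best arm identification (BAI), a learner samples $K$ distributions adaptively and then names the one it believes has the largest mean. Harding and Kandasamy [1] observed that practitioners rarely know which budget or confidence level to request. They proposed charging for each sample and minimizing the total of this charge and a penalty for a poor recommendation. Their algorithm, DBCARE, is within polylogarithmic factors of optimal in most regimes.

One statistical input remains, since DBCARE needs the noise level $\sigma$. In the classical formulations, the value of this input is already understood. Standard fixed budget algorithms never use it [2, 3]. A fixed confidence policy with no bound on the tails has infinite expected sample size [4, 5]. Sampling costs give a different problem. The learner must decide when to stop, but it may err on very noisy models, because an informed learner also pays heavily there. We therefore ask: *how well can performance and cost be balanced by a learner who is not told $\sigma$?*

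**Example (Rare large orders).** A retailer compares two promotions. After a hundred showings each, revenues have barely fluctuated and the first promotion is ahead. Any estimate of the noise says that the test is over. Yet the second promotion may attract a bulk order once in a thousand showings. Waiting for such an order is costly, and so is missing it. Our results say how long to wait.

### 1.1 Model

A model $\nu=(\nu_k)_{k\in[K]}$ has $K\ge2$ arms with means $\mu_k\in[0,1]$. A distribution with mean $\mu$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{t(X-\mu)}\le e^{\sigma^2t^2/2}$ for all real $t$. Let $\sigma(\nu)$ be the least $\sigma$ valid for every arm, and let $\mathcal M$ contain all models with $\sigma(\nu)<\infty$. We call $\nu$ *noiseless* if $\sigma(\nu)=0$.

Unknown to the learner, order the arms so that $\mu_1\ge\dots\ge\mu_K$. Put $\Delta_k=\mu_1-\mu_k$ and
$$h(\nu)=\sigma(\nu)^2\sum_{k=2}^K\Delta_k^{-2},$$
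with $h(\nu)=\infty$ if the best arm is not unique. A policy $\pi$, possibly randomized, pulls arms sequentially, stops after $\tau$ pulls and recommends $\hat I$. The risks of [1] are
$$\mathcal R_{\rm MI}(\pi,\nu)=\mathbb P(\mu_{\hat I}\ne\mu_1)+c\,\mathbb E\tau,\qquad \mathcal R_{\rm SR}(\pi,\nu)=\mathbb E[\mu_1-\mu_{\hat I}]+c\,\mathbb E\tau .$$
Means in $[0,B]$ are covered by rescaling. This leaves $\mathcal R_{\rm MI}$ unchanged and replaces $c$ by $c/B$ for $\mathcal R_{\rm SR}$.

**Prior work.** For known $\sigma$, Theorems 1 and 3 of [1] provide the benchmarks
$$\mathrm{LB}_{\rm MI}(h)=\begin{cases}\frac{ch}4\log\frac e{ch},&h\le1/c,\\ \frac14,&h>1/c,\end{cases}\qquad \mathrm{LB}_{\rm SR}(\sigma)=\min\Big\{1,\ \frac38\Big(\frac{(K-1)\sigma^2c}e\Big)^{1/3}\Big\}.$$
Both are nondecreasing and vanish at zero. We have capped the second at the largest possible regret. Given $\sigma$, DBCARE has risk at most $\mathrm{polylog}(K,1/c)\cdot\mathrm{LB}+(K+1)c$ for either penalty.

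**This work.** Our policies are given only $K$ and $c$. For either risk, write $\mathrm{LB}(\nu)$ for the benchmark evaluated at $h(\nu)$ or $\sigma(\nu)$. We study the *frontier*
$$\rho(T)=\inf\{\rho:\ \text{some }\pi\text{ has }\mathcal R(\pi,\nu)\le\rho\,\mathrm{LB}(\nu)+cT\text{ for all }\nu\in\mathcal M\},$$
where $T$ is an allowed *overhead* in pulls, and the *price*
$$P=\inf_\pi\sup_{\nu\in\mathcal M}\frac{\mathcal R(\pi,\nu)}{\mathrm{LB}(\nu)+Kc}.$$
The term $Kc$ pays for one pull of each arm. Throughout, we write
$$n=\frac TK,\qquad \ell=4\log\frac1c,\qquad Q_K=1+\sum_{j=1}^{K-1}j^{-1/2}\in[\sqrt K,2\sqrt K].$$
Asymptotic statements refer to $c\to0$ and are uniform in $K$ and $T$ over the stated ranges.

### 1.2 Summary of our contributions and results

**The price of not knowing $\sigma$.** For $Kc\le\ell^{-25}$, we prove
$$P_{\rm MI}\sim\Big(\frac{32\,Q_K^2}{e^2K^2c}\Big)^{1/3},\qquad P_{\rm SR}\sim\Big(\frac{4096}{1215\,e}\cdot\frac{\log(1/Kc)}{(K-1)c}\Big)^{1/5}.\tag{1}$$
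For larger $K$, guessing already gives $P\le1/(Kc)\le\ell^{25}$. We also find both frontiers to leading order throughout the range
$$\ell^5\le n\le(Kc\,\ell^5)^{-1/2}.\tag{2}$$
This range runs from a polylogarithmic overhead per arm to a polylogarithmic multiplier $\rho$.

**Lower bounds.** A policy that spends $n$ pulls per arm on noiseless models errs with constant probability on a model with $h/K$ of order $n^2/\log n$. When $Kcn^2$ is small, an informed learner has small risk on that model.

*Proof ideas.* We hide a rare jump in one arm of a noiseless model whose gaps have widely separated scales. A jump in the arm ranked $j+1$ creates $j$ close competitors, which produces the weights in $Q_K$.

**Algorithm.** We introduce FLARE (FLoored Adaptive-Range Elimination). DBCARE limits the pulls of each arm by a budget that depends on the number of survivors. FLARE imposes a *floor* that depends on this number, and replaces $\sigma$ by the largest range of rewards seen on any arm.

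**Upper bounds.** FLARE matches the error exponent of the lower bound where it determines the frontier, and a simpler rule does the same for simple regret. Up to logarithms, one policy is near-minimax over the window $n\le h/K\le n^2$, and this window cannot be widened. On symmetric noise our policies need only polylogarithmic losses, so the polynomial price is caused by skewness.

*Proof ideas.* Call a reward an outlier if it differs from its mean by more than $\sigma/(10\ell)$. We show that one outlier on any arm makes the range-based confidence intervals valid for all arms. A wrong elimination therefore requires a long run without outliers. A single supermartingale bounds the probability of such a run, with no union bound over arms or epochs.

### 1.3 Related work

**Sampling costs.** Sequential testing with a cost per observation is classical; see Lai [6]. Adusumilli [7] obtains minimax policies for two treatments in a diffusion limit. Chick, Li and Hong [8] study Bayesian and worst-case total costs in ranking and selection. Our model and benchmarks come from [1]. We know of no earlier result on adapting to $\sigma$ uniformly over sub-Gaussian models for these risks.

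**Unknown noise in BAI and stopping.** Jourdan, Degenne and Kaufmann [9] treat fixed confidence BAI for Gaussian arms with unknown variances. The nonparametric impossibility result is due to Agrawal, Juneja and Glynn [5], following Bahadur and Savage [4]. Empirical Bernstein stopping [10] adapts to the variance but needs a known range. Hickernell et al. [11] use a pilot sample whose size determines the kurtosis they can tolerate. Our floors play a similar role, and their dependence on rank is inspired by Successive Rejects [2] and DBCARE.

**Unknown scale in regret minimization.** The closest lower bounds concern cumulative regret. Hadiji and Stoltz [12] show that an unknown range forces a trade-off between instance-dependent and worst-case regret. Adaptation to unknown moments is studied in [13–15]. The two basic devices we use, rare large rewards and forced exploration, come from this literature and from [4, 5]. Our contribution is the solution of the stopping problem, including its exponents, its optimal allocation and its constants.

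**Paper organization.** Section 2 explains the two-arm case. Section 3 gives the algorithm and the general results. All proofs are in the appendices.

## 2 Two-Arm Setting

The calculations in this section are only motivation. The corollaries are the case $K=2$ of Theorems 3 and 6.

### 2.1 Probability of misidentification in the two-arm setting

Suppose a policy stops after $n$ pulls of each arm when the rewards are constant. Its ratio on noiseless models is then $n$.

Now let the two constants be almost equal, and add to the lower arm a jump of size $M$ with probability $\lambda/n$. The policy misses the jump, and errs, with probability about $e^{-\lambda}$. The new gap is about $M\lambda/n$, while $\sigma\approx M/\sqrt{2\log n}$. Hence $h\approx n^2/(2\lambda^2\log n)$.

For $n$ of order $c^{-1/3}$ we have $\log(e/ch)\approx\log n$. The ratio on the new model is therefore about $8\lambda^2e^{-\lambda}/(cn^2)$, which is largest at $\lambda=2$. Equating the two ratios suggests the following result.

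**Corollary 1.** *Let $K=2$. In the range (2), $\rho_{\rm MI}(2n)\sim e^{-2}/\mathrm{LB}_{\rm MI}(n^2/(8\log n))$. Moreover,*
$$P_{\rm MI}\sim\big(32/(e^2c)\big)^{1/3}\approx1.63\,c^{-1/3}.$$

The main work is to show that no other sub-Gaussian model is worse than this single jump.

### 2.2 Simple regret in the two-arm setting

For simple regret, the most harmful jump creates a gap of one. Then $\sigma\approx n/(\lambda\sqrt{2\log n})$, and the ratio is proportional to $\lambda^{2/3}e^{-\lambda}(\log n/(cn^2))^{1/3}$. The worst case is now $\lambda=2/3$.

**Corollary 2.** *Let $K=2$. In the range (2), $\rho_{\rm SR}(2n)\sim e^{-2/3}/\mathrm{LB}_{\rm SR}(3n/\sqrt{8\log n})$. Moreover,*
$$P_{\rm SR}\sim\Big(\frac{4096\log(1/c)}{1215\,e\,c}\Big)^{1/5}\approx1.04\Big(\frac{\log(1/c)}c\Big)^{1/5}.$$

## 3 K-arm Setting

With more arms, the learner must also decide how to divide its overhead among them.

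### 3.1 Probability of misidentification in the K-arm setting

**Lower bound.** Small risk on noiseless models forces errors on noisy ones.

**Theorem 1.** *Suppose $\mathcal R_{\rm MI}(\pi,\nu)\le cT<1$ for every noiseless $\nu$ with a unique best arm. For each $h\ge4K$, there is a model with $h(\nu)\le h$ on which $\pi$ errs with probability at least*
$$(1-cT)\exp\left(-\frac1{(1-cT)(1-\sqrt{K/h})}\cdot\frac T{Q_K\sqrt{h\log(h/K)}}\right).$$

**A policy for $\mathcal R_{\rm MI}$.** The proof shows that the top two arms each need about $T/Q_K$ pulls. Giving this many to every arm would inflate the overhead by a factor of order $\sqrt K$. When $j+1$ arms survive, we instead use the floor
$$F(j)=\frac T{Q_K\sqrt j}\sqrt{\frac{\log(T/j)}{\log n}}.$$

Let $\hat r_m$ be the largest difference between two rewards of the same arm seen through epoch $m$. This maximum includes arms that have been eliminated.

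> **Algorithm 1: FLARE with overhead $T$.** Start with $S=[K]$. For $m=1,2,\dots$:
>
> 1. Pull each arm in $S$ once, and update the empirical means $\hat\mu_k$ and $\hat r_m$.
> 2. While $|S|\ge2$, $m\ge F(|S|-1)$ and $\max_{k\in S}\hat\mu_k-\min_{k\in S}\hat\mu_k>\ell\,\hat r_m/\sqrt m$, remove from $S$ one arm with the smallest empirical mean.
> 3. If $|S|=1$, or the total number of pulls is at least $3/(c\ell)$, stop and recommend an empirically best arm in $S$.

Our upper bounds use $\varepsilon=(\log n)^{-1/2}$ and assume
$$c\le1/100,\qquad n\ge10^6\ell^4,\qquad T\le1/(c\ell).\tag{3}$$

**Theorem 2.** *Under (3), FLARE satisfies, for every $\nu\in\mathcal M$ and $h=h(\nu)$,*
$$\mathcal R_{\rm MI}\le(1+\varepsilon)cT+e^{5\varepsilon-(1-\varepsilon)\lambda}+144\,\ell^4\,\mathrm{LB}_{\rm MI}(h),\qquad \lambda=\frac T{Q_K\sqrt{2h\log n}}.$$

When $\lambda$ is of constant order, $\log(h/K)\sim2\log n$, so the exponents in Theorems 1 and 2 agree. This agreement does not depend on how the benchmark is normalized.

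**Theorem 3.** *In the range (2),*
$$\rho_{\rm MI}(T)\sim\frac{e^{-2}}{\mathrm{LB}_{\rm MI}(h_T)},\qquad h_T=\frac{T^2}{8Q_K^2\log n}.$$
*If $Kc\le\ell^{-25}$, then $P_{\rm MI}$ satisfies (1).*

### 3.2 Simple regret in the K-arm setting

**Lower bound.** The benchmark now ignores the gaps, and the weights $j^{-1/2}$ disappear.

**Theorem 4.** *Suppose $\mathcal R_{\rm SR}(\pi,\nu)\le cT$ for every noiseless $\nu$, and $\kappa:=\sqrt{cT}\in(0,1/2]$. For each $\Delta\in[2\kappa,1]$ and $p\in(0,1/2)$, there is a model with*
$$\sigma(\nu)\le\frac\Delta{p\sqrt{2\log(1/p)}}\quad\text{and}\quad\mathcal R_{\rm SR}(\pi,\nu)\ge(\Delta-\kappa)(1-\kappa)\exp\Big(-\frac{np}{(1-\kappa)(1-p)}\Big).$$

**A policy for $\mathcal R_{\rm SR}$.** Let $n$ be an integer and put $w_m=\hat r_m\sqrt{\ell/m}$. Pull every arm once per epoch. Stop at the first epoch $m\ge n$ with $Kcm\ge\min\{w_m,1\}$, and recommend an empirically best arm. Thus, after the floor, the policy stops once its spending exceeds its estimated uncertainty.

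**Theorem 5.** *Under (3), this policy satisfies, for every $\nu\in\mathcal M$ and $\sigma=\sigma(\nu)$,*
$$\mathcal R_{\rm SR}\le c(T+1)+e^{3\varepsilon}\Gamma_n(\sigma)+50\,\ell^{2/3}\,\mathrm{LB}_{\rm SR}(\sigma),$$
*where $\Gamma_n(0)=0$ and $\Gamma_n(\sigma)=\max_{0\le\Delta\le1}\Delta\exp\big(-n\Delta/(\sigma\sqrt{2\log n})\big)$.*

**Theorem 6.** *In the range (2),*
$$\rho_{\rm SR}(T)\sim\frac{e^{-2/3}}{\mathrm{LB}_{\rm SR}(\sigma_T)},\qquad\sigma_T=\frac{3n}{\sqrt{8\log n}}.$$
*If $Kc\le\ell^{-25}$, then $P_{\rm SR}$ satisfies (1).*

Both lower bounds use skewed rewards. The next result shows that this is necessary.

**Proposition 1.** *If every arm is symmetric about its mean, the middle terms in Theorems 2 and 5 can be deleted. In particular, if (3) holds with $n=\lceil10^6\ell^4\rceil$, both policies have risk $O(\ell^4)(\mathrm{LB}(\nu)+Kc)$ on such models.*

## 4 Conclusion

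Charging for samples makes BAI possible without a known noise level. The price is a cube root of $1/(Kc)$ for misidentification and, up to a logarithm, a fifth root for simple regret. In both cases, it is optimal to trust the observed spread of the rewards after a suitable minimum number of pulls.

**Future directions.** The numerical constants in (3) are far from practical, and we have not studied the policies empirically. We leave open the polylogarithmic margins outside (2), in particular the least overhead compatible with a constant multiplier for two arms. Heavy-tailed rewards would need a different algorithm, since the observed range is then a poor measure of scale.

## A Results from Prior Works

**Lemma 1** (Kearns and Saul [16]; see also [17]). *For $0<p<1/2$, a Bernoulli$(p)$ variable is sub-Gaussian with $\sigma^2=\frac{1-2p}{2\log((1-p)/p)}$.*

**Lemma 2** (Theorem 4 of [18], rescaled and applied to both tails). *Let $Y_1,\dots,Y_m$ be i.i.d. in $[-u,u]$, with $m\ge2$ and average $\bar Y$. Put $V=\frac1{m(m-1)}\sum_{i<j}(Y_i-Y_j)^2$. With probability at least $1-4e^{-\ell}$,*
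$$|\bar Y-\mathbb EY_1|\le\sqrt{\frac{2V\ell}m}+\frac{14u\ell}{3(m-1)}.$$

## B Proof of Lower Bounds

Let $N_k$ be the total number of pulls of arm $k$. In this appendix, arms keep their labels when we modify a model.

**Lemma 3** (Noise level of a jump). *If $Z$ is Bernoulli$(q)$ with $0<q\le p<1/2$, then $x\pm MZ$ is sub-Gaussian with $\sigma^2=M^2/(2\log(1/p))$.*

*Proof.* On $[0,1/2]$ we have $-\log(1-q)\le2q\log(1/q)$. Indeed, the left side is convex, the right side is concave, and they agree at the endpoints. This rearranges to $(1-2q)\log(1/q)\le\log((1-q)/q)$. Apply Lemma 1 and $q\le p$. ∎

**Lemma 4** (Unseen jumps). *Suppose $\nu_k=(1-p_k)\nu_k^0+p_k\nu_k'$ for some distributions $\nu_k'$, with $p_k\le\bar p<1$. If $\mathbb E_{\nu^0}\tau<\infty$ and $\mathbb P_{\nu^0}(\hat I=1)\ge\beta>0$, then*
$$\mathbb P_\nu(\hat I=1)\ge\beta\exp\Big(-\frac{\sum_kp_k\mathbb E_{\nu^0}N_k}{\beta(1-\bar p)}\Big).$$

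*Proof.* As measures, $\nu_k\ge(1-p_k)\nu_k^0$. Apply this at each pull and sum over the value of $\tau$. This gives
$$\mathbb P_\nu(\hat I=1)\ge\mathbb E_{\nu^0}\Big[\mathbf 1\{\hat I=1\}\prod_k(1-p_k)^{N_k}\Big].$$
Use $1-p_k\ge e^{-p_k/(1-\bar p)}$ and Jensen's inequality conditionally on $\hat I=1$. This proves the claim with $\mathbb P_{\nu^0}(\hat I=1)$ in place of $\beta$. The bound is increasing in $\beta$. ∎

**Proof of Theorem 1.** Put $j_1=1$ and $j_k=k-1$ for $k\ge2$, and let
$$p_k=\sqrt{\frac{j_k}{h\log(h/K)}}<\sqrt{K/h}\le\frac12.$$
For small $\gamma>0$, put $d_1=0$ and $d_k=\gamma^{2(K+1-k)}$ for $k\ge2$. Let $\nu^0$ be noiseless with means $1/2-d_k$. Put $s_k=d_k/\gamma$ for $k\ge2$, and $s_1=s_2$.

For $k\ge2$, form $\nu^k$ by adding to arm $k$ a jump of size $s_k/p_k$ with probability $p_k$. Arm $k$ becomes the best, and its gap to arm $i$ is $s_k-d_k+d_i$. As $\gamma\to0$, this gap divided by $s_k$ tends to $1$ for $i<k$ and to infinity for $i>k$.

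Form $\nu^1$ by subtracting from arm 1 a jump of size $s_1/p_1$ with probability $p_1$. Arm 2 becomes the best. Its gap to arm 1, divided by $s_1$, tends to $1$, and its other gaps divided by $s_1$ tend to infinity.

By Lemma 3, for every $k$,
$$\limsup_{\gamma\to0}h(\nu^k)\le\frac{j_k}{p_k^2\log(1/p_k^2)}=\frac{h\log(h/K)}{\log(1/p_k^2)}<h.$$
Fix $\gamma$ so small that every $\nu^k$ has means in $[0,1]$, satisfies $h(\nu^k)\le h$, and has arm 1 suboptimal.

The hypothesis gives $\mathbb E_{\nu^0}\tau\le T$ and $\mathbb P_{\nu^0}(\hat I=1)\ge1-cT$. Hence some $k$ satisfies
$$p_k\mathbb E_{\nu^0}N_k\le\frac T{\sum_ip_i^{-1}}=\frac T{Q_K\sqrt{h\log(h/K)}}.$$
Apply Lemma 4 to $\nu^k$, in which only arm $k$ is modified. ∎

**Proof of Theorem 4.** Let $\nu^0$ be noiseless, with arm 1 at $\Delta/K+\kappa\le1$ and the other arms at $\Delta/K$. The hypothesis gives $\mathbb E_{\nu^0}\tau\le Kn$ and $\mathbb P_{\nu^0}(\hat I\ne1)\le cT/\kappa=\kappa$.

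Choose $k\ge2$ minimizing $\mathbb E_{\nu^0}N_k$. Let arm 1 lose $\Delta/p$ with probability $p_1=p/K$, and let arm $k$ gain $\Delta/p$ with probability $p_k=p(K-1)/K$. Their means become $\kappa$ and $\Delta$, so recommending arm 1 has regret $\Delta-\kappa$. Lemma 3 gives the bound on $\sigma(\nu)$. Finally,
$$p_1\mathbb E_{\nu^0}N_1+p_k\mathbb E_{\nu^0}N_k\le\frac pK\,\mathbb E_{\nu^0}\tau\le np,$$
and Lemma 4 completes the proof. ∎

Point masses are not essential here. Adding independent $N(0,s^2)$ noise to every reward preserves the mixture structure and increases $\sigma^2$ by at most $s^2$. Letting $s\to0$ gives the same lower bounds on $\rho$ and $P$ for models with smooth densities.

## C Upper Bounds

Assume (3). Then $\ell\ge18$, $\varepsilon\le1/4$ and $4/\ell\le\varepsilon^2$. Both policies pull each arm at most $1/c$ times. Fix $\nu$ and write $\sigma=\sigma(\nu)$.

Call a reward $X$ of arm $k$ an *outlier* if $|X-\mu_k|>\theta:=\sigma/(10\ell)$. Let $p_k$ be the probability of this event. In epoch $m$, write $\xi_k=|\hat\mu_k-\mu_k|$ and $w_m=\hat r_m\sqrt{\ell/m}$.

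**Lemma 5** (One outlier validates every interval). *There is an event $G$ with $\mathbb P(G^c)\le12c^2$ on which the following hold after the pulls of every epoch $m$, for every arm $k$ pulled $m$ times.*

1. *$\xi_k\le\sigma\sqrt{2\ell/m}$ and $\hat r_m\le2\sigma\sqrt{2\ell}$.*
2. *If every arm has at least $n/2$ pulls and some arm has produced an outlier, then $\xi_k\le2w_m$.*
3. *If no arm has produced an outlier, then $\xi_k\le w_m+\sigma(p_k\sqrt{2\log x}+2/x)$ for every $x\in[2,m]$.*

*Proof.* The case $\sigma=0$ is trivial, so let $\sigma>0$. Let $X$ be a reward with mean $\mu$, let $A$ be any event, and let $x\ge2$. With $t=\sigma\sqrt{2\log x}\ge\sigma$,
$$\mathbb E[(X-\mu)\mathbf 1_A]\le t\,\mathbb P(A)+\int_t^\infty e^{-y^2/2\sigma^2}dy\le t\,\mathbb P(A)+\frac\sigma x.$$
The same holds for $\mu-X$. Therefore
$$|\mathbb E[(X-\mu)\mathbf 1_A]|\le\sigma\big(\mathbb P(A)\sqrt{2\log x}+1/x\big).\tag{4}$$

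Generate the rewards $X_{k,1},X_{k,2},\dots$ of each arm in advance. Let $G$ be the event that, for all $k\le K$ and $m\le1/c$:

- $|X_{k,m}-\mu_k|\le\sigma\sqrt{2\ell}$;
- the average of the first $m$ rewards is within $\sigma\sqrt{2\ell/m}$ of $\mu_k$;
- if $m\ge2$, the inequality of Lemma 2 holds for $Y_i=(X_{k,i}-\mu_k)\mathbf 1\{|X_{k,i}-\mu_k|\le u\}$, for both $u=\theta$ and $u=\sigma\sqrt{2\ell}$.

Since $K\le1/c$, Chernoff's bound and a union bound give $\mathbb P(G^c)\le12c^{-2}e^{-\ell}=12c^2$. Part 1 is immediate.

Suppose the first $m\ge2$ rewards of arm $k$ are all within $u$ of $\mu_k$, and let $r$ be their range. The truncation then changes none of them, and $V\le r^2/2$. Hence
$$\xi_k\le r\sqrt{\ell/m}+\frac{10u\ell}m+\big|\mathbb E[(X_{k,1}-\mu_k)\mathbf 1\{|X_{k,1}-\mu_k|>u\}]\big|.\tag{5}$$
Taking $u=\theta$ and applying (4) proves Part 3.

On $G$, inequality (5) always applies with $u=\sigma\sqrt{2\ell}$. By (4) with $x=e^\ell$, its last term is at most $\sigma(2\sqrt{2\ell}+1)e^{-\ell}\le\sigma c\le\sigma/m$. Thus, for every arm and every sample size $2\le m\le1/c$,
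$$\xi_k\le r\sqrt{\ell/m}+15\sigma\ell^{3/2}/m.\tag{6}$$

For Part 2, suppose arm $i$ has produced an outlier. That reward is within $\hat r_m$ of $\hat\mu_i$. Apply (6) to arm $i$ at its own sample size, which is at least $n/2\ge\ell$. We get
$$\theta<\hat r_m+\xi_i\le2\hat r_m+30\sigma\ell^{3/2}/n\le2\hat r_m+\theta/2.$$
So $\hat r_m>\sigma/(40\ell)$. Since $\sqrt m\ge\sqrt{n/2}\ge600\ell^2$,
$$w_m>\frac\sigma{40\sqrt{\ell m}}\ge\frac{15\sigma\ell^{3/2}}m.$$
Applying (6) to arm $k$ now gives $\xi_k\le2w_m$. ∎

**Lemma 6** (Runs without outliers). *Let $A_s$ be the $s$-th arm pulled and $\Lambda_t=\sum_{s\le t}p_{A_s}$. For any real $y$, the probability that some $t\le\tau$ has $\Lambda_t\ge y$ with no outlier among the first $t$ rewards is at most $e^{-y}$.*

*Proof.* Since $(1-p)e^p\le1$, the process $e^{\Lambda_t}\mathbf 1\{\text{no outlier through }t\}$, stopped at $\tau$, is a nonnegative supermartingale starting at one. Apply Ville's maximal inequality. ∎

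**Lemma 7** (The floors). *$F$ is decreasing, $n/2\le F(j)\le T/j$, and*
$$K+F(1)+\sum_{j=1}^{K-1}F(j)\le(1+3\varepsilon^2)T.$$

*Proof.* Write $F(j)=\frac T{Q_K\sqrt j}\sqrt{1+\varepsilon^2\log(K/j)}$. Monotonicity is clear, and $Q_K\le2\sqrt K$ gives the lower bound. The upper bound follows from $1+\log(K/j)\le K/j$ and $Q_K\ge\sqrt K$.

For the sum, note that
$$\log K+\sum_{j<K}\frac{\log(K/j)}{\sqrt j}\le\sqrt K+\int_0^K\frac{\log(K/x)}{\sqrt x}dx=5\sqrt K\le5Q_K.$$
With $\sqrt{1+x}\le1+x/2$, this gives $F(1)+\sum_jF(j)\le(1+\frac52\varepsilon^2)T$. Finally, $K=T/n\le\varepsilon^2T/2$. ∎

**Proof of Theorem 2.** The cap in Step 3 gives $c\tau\le3/\ell+cK\le4/\ell$. The realized loss is thus always at most $1+4/\ell\le e^\varepsilon\le2$. This proves the theorem when $h>1/c$, so assume $h\le1/c$. Let $E$ be the event that arm 1 is eliminated.

*Step 1: the loss on $G\setminus E$.* Suppose $j+1\ge2$ arms remain after the eliminations of epoch $m$. They include arm 1 and an arm with gap at least $\Delta_{j+1}$. By Part 1 of Lemma 5, either $m<F(j)$ or
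$$\Delta_{j+1}-2\sigma\sqrt{2\ell/m}\le\ell\,\hat r_m/\sqrt m\le2\sigma\ell\sqrt{2\ell/m}.$$
Since $8(\ell+1)^2\le9\ell^2$, in both cases
$$m\le M_j:=\max\{F(j),\ 9\ell^3\sigma^2\Delta_{j+1}^{-2}\}.$$
The $M_j$ are nonincreasing, so at most $M_j+1$ epochs begin with $j+1$ or more survivors. By Lemma 7,
$$\tau\le(M_1+1)+\sum_{j=1}^{K-1}(M_j+1)\le(1+3\varepsilon^2)T+18\ell^3h.$$

An error on $G\setminus E$ requires reaching the cap. In that case $3/(c\ell)\le2T+18\ell^3h$, and hence $1\le18\ell^4ch$. The realized loss on $G\setminus E$ is therefore at most
$$(1+3\varepsilon^2)cT+36\ell^4ch\le(1+3\varepsilon^2)cT+144\ell^4\,\mathrm{LB}_{\rm MI}(h).$$

*Step 2: the probability of $G\cap E$.* If $\sigma=0$, arm 1 is never eliminated, so let $\sigma>0$. Suppose that, on $G$, arm 1 is removed in epoch $m$ from a set $S$ of size $j+1$. Put $F=F(j)\le m$. By Lemma 7, every arm, including those already removed, has at least $n/2$ pulls.

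Let $a$ be the empirical leader in $S$. Since $\mu_a\le\mu_1$,
$$\sqrt\ell\,w_m<\hat\mu_a-\hat\mu_1\le\xi_a+\xi_1.\tag{7}$$
As $\sqrt\ell>4$, Part 2 of Lemma 5 shows that no outlier has been seen.

Let $b$ maximize $p_k$ over $S\setminus\{1\}$, and put
$$s=\sigma\big((p_1+p_b)\sqrt{2\log F}+4/F\big).$$
Part 3 with $x=F$ gives $\xi_1+\xi_k\le2w_m+s$ for all $k\in S\setminus\{1\}$. By (7) and $2/\sqrt\ell\le\varepsilon$, we have $2w_m\le\varepsilon(2w_m+s)$. Thus $2w_m+s\le s/(1-\varepsilon)$.

Arm 1 is empirically worst in $S$. So each of the $j$ other arms in $S$ has $\Delta_k\le\xi_1+\xi_k\le s/(1-\varepsilon)$. It follows that $h\ge j\sigma^2(1-\varepsilon)^2/s^2$, or equivalently
$$F(p_1+p_b)\sqrt{2\log F}+4\ge(1-\varepsilon)F\sqrt{j/h}.$$
By the definition of $F$ and Lemma 7,
$$F\sqrt{j/h}=\lambda\sqrt{2\log(T/j)}\ge\lambda\sqrt{2\log F},\qquad 2\log F\ge\log n.$$
At the time $t$ of this elimination, therefore,
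$$\Lambda_t\ge F(p_1+p_b)\ge(1-\varepsilon)\lambda-4\varepsilon.$$
This threshold does not depend on $m$, $j$ or $S$. Lemma 6 gives $\mathbb P(G\cap E)\le e^{4\varepsilon-(1-\varepsilon)\lambda}$.

*Step 3: summing.* The loss on $G\cap E$ is at most $e^\varepsilon$. The event $G^c$ contributes at most $24c^2\le c\le\varepsilon^2cT$. Add these contributions to Step 1 and use $4\varepsilon^2\le\varepsilon$. ∎

**Proof of Theorem 5.** If $\sigma=0$, the risk is $cT$. The realized loss never exceeds $3$, which settles the case $\mathrm{LB}_{\rm SR}(\sigma)=1$. Otherwise, put
$$W=2\ell^{2/3}(K\sigma^2c)^{1/3}\le10\,\ell^{2/3}\,\mathrm{LB}_{\rm SR}(\sigma).$$
On $G$ we have $w_m^2\le8\sigma^2\ell^2/m$, so
$$\min\{w_m,Kcm\}\le(w_m^2Kcm)^{1/3}\le W.\tag{8}$$
If the policy continues past an epoch $m\ge n$, then $Kcm<w_m$, and so $Kcm\le W$. Hence $c\tau\le cT+W$.

At the final epoch, either $w_m\le Kcm$ or $1\le Kcm<w_m$. In the second case, (8) gives $W\ge1$, so the regret is at most $W$. In the first case, (8) gives $w_m\le W$. The regret is then zero if $\hat I=1$, and at most $\xi_1+\xi_{\hat I}$ otherwise. Put
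$$q=\sum_kp_k,\qquad D=\min\{1,\ \sigma(q\sqrt{2\log n}+4/n)\}.$$
Parts 2 and 3 of Lemma 5, with $x=n$, show that in all cases the regret on $G$ is at most
$$4W+D\cdot\mathbf 1\{\text{no outlier in the first }n\text{ epochs}\}.$$
The indicator has expectation at most $e^{-nq}$, and $nq\ge nD/(\sigma\sqrt{2\log n})-3\varepsilon$. The last term thus contributes at most $e^{3\varepsilon}\Gamma_n(\sigma)$. Finally, $G^c$ contributes at most $36c^2\le c$. ∎

**Proof of Proposition 1.** Fix an arm with mean $\mu$ and a sample size $m\in[n/2,1/c]$. Let $r$ be the range of its first $m$ rewards. By symmetry, they all lie strictly on one side of $\mu$ with probability at most $2^{1-m}\le2e^{-\ell}$. Otherwise, $|X_i-\mu|\le r$ for every $i$.

Conditionally on the values $|X_i-\mu|$, the signs are independent and uniform. Hoeffding's inequality gives
$$\Big|\sum_i(X_i-\mu)\Big|\le\Big(2\ell\sum_i(X_i-\mu)^2\Big)^{1/2}$$
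with probability at least $1-2e^{-\ell}$.

Include these events in $G$, which raises $\mathbb P(G^c)$ to at most $16c^2$. Part 2 of Lemma 5 then holds whether or not an outlier has been seen. Thus (7) is impossible, and the regret on $G$ in Theorem 5 is at most $4W$. The contribution of $G^c$ is still at most $48c^2\le c$. ∎

## D Proofs of the Frontiers and Prices

In the range (2), $n\to\infty$ and $cT\le Kcn^2\le\ell^{-5}$. For small $c$, condition (3) therefore holds for every overhead between $T/2$ and $T$. The definitions also give, for either risk,
$$\rho(Kn)<n\ \Longrightarrow\ P\le n,\qquad\qquad\rho(Kn)>n\ \Longrightarrow\ P\ge n.\tag{9}$$

**Proof of Theorem 3.** We have $h_T/K\asymp n^2/\log n$, so $\log(h_T/K)\sim2\log n$. Also $ch_T\le\ell^{-5}$, so $\ell^4\,\mathrm{LB}_{\rm MI}(h_T)\to0$.

*Lower bound.* Suppose $\mathcal R_{\rm MI}\le\rho\,\mathrm{LB}+cT$ on $\mathcal M$. Theorem 1 with $h=h_T$ gives a model with $h(\nu)\le h_T$ and error probability at least $e^{-2}-o(1)$. Hence $\rho\,\mathrm{LB}_{\rm MI}(h_T)\ge e^{-2}-o(1)$.

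*Upper bound.* Run FLARE with overhead $T/(1+2\varepsilon)$, and put $z=\sqrt{h_T/h}$. For small $c$, Theorem 2 gives, uniformly in $h$,
$$\mathcal R_{\rm MI}\le cT+(1+o(1))e^{-(2-o(1))z}+144\ell^4\,\mathrm{LB}_{\rm MI}(h).$$
The last two terms vanish when $h=0$, so let $h>0$.

If $z\ge1/3$, then $\mathrm{LB}_{\rm MI}(h)\ge(1-o(1))z^{-2}\,\mathrm{LB}_{\rm MI}(h_T)$, and $\sup_zz^2e^{-(2-o(1))z}=e^{-2}+o(1)$. If $z<1/3$, then $\mathrm{LB}_{\rm MI}(h)\ge(9-o(1))\,\mathrm{LB}_{\rm MI}(h_T)$, and $1/9<e^{-2}$. In both cases the middle term is at most
$$(e^{-2}+o(1))\,\frac{\mathrm{LB}_{\rm MI}(h)}{\mathrm{LB}_{\rm MI}(h_T)}.$$
The last term is negligible in comparison. This proves the formula for the frontier.

*Price.* Let $n_0\asymp(Kc)^{-1/3}$ be the claimed value of $P_{\rm MI}$, and take $n=an_0$ for fixed $a>0$. If $Kc\le\ell^{-25}$, then (2) holds for small $c$. Here $ch_T\asymp1/(n\log n)$, so $\log(e/ch_T)\sim\log n$ and
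$$\rho_{\rm MI}(Kn)\sim\frac{32Q_K^2}{e^2cK^2n^2}=a^{-3}n.$$
Apply (9), and let $a\to1$ from each side. ∎

**Proof of Theorem 6.** In the range (2), $\mathrm{LB}_{\rm SR}(\sigma_T)=O(\ell^{-5/3})$.

*Lower bound.* Suppose $\mathcal R_{\rm SR}\le\rho\,\mathrm{LB}+cT$ on $\mathcal M$. Apply Theorem 4 with $\Delta=1$ and $p=2/(3n)$. It gives a model with $\sigma(\nu)\le\sigma_T$ and risk at least $e^{-2/3}-o(1)$. Hence $\rho\,\mathrm{LB}_{\rm SR}(\sigma_T)\ge e^{-2/3}-o(1)$.

*Upper bound.* Since $e^{-y}\le(2/(3ey))^{2/3}$ for $y>0$,
$$\Gamma_n(\sigma)\le\min\{1,\ e^{-2/3}(\sigma/\sigma_T)^{2/3}\}\le e^{-2/3}\,\frac{\mathrm{LB}_{\rm SR}(\sigma)}{\mathrm{LB}_{\rm SR}(\sigma_T)}$$
for small $c$. Apply Theorem 5 with floor $\lfloor n\rfloor-1$. This makes its first term at most $cT$ and changes $\sigma_T$ by a factor $1+o(1)$. Its last term is negligible because $\ell^{2/3}\,\mathrm{LB}_{\rm SR}(\sigma_T)\to0$.

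*Price.* The formula for the frontier reads
$$\rho_{\rm SR}(Kn)^3\sim\frac{4096\log n}{243\,e\,(K-1)c\,n^2}.$$
Let $n_0$ be the claimed value of $P_{\rm SR}$, and take $n=an_0$ for fixed $a>0$. If $Kc\le\ell^{-25}$, then (2) holds for small $c$, and $\log n\sim\frac15\log(1/Kc)$. Thus $\rho_{\rm SR}(Kn)^3\sim a^{-5}n^3$. Apply (9), and let $a\to1$ from each side. ∎
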